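# Geometry-Aware Slow-Fast Learning Without a Spectral-Gap Assumption: Sharp Moment and Connectivity Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In geometry-aware decentralized learning, the weight between two clients decays with the distance between their models, so training can disconnect the network. The $O(1/\sqrt T)$ theorem for GeoSF excludes this by assuming a uniform spectral gap for all mixing matrices produced during the run. We remove that assumption and determine the cost of doing so. Let the gradient noise have $p\ge2$ bounded moments. On every connected graph and at every fixed temperature, the worst-case expected rate with optimally tuned constant stepsizes is
$$T^{-\min\{1/2,\ (p-1)/(p+3)\}},$$
up to a logarithmic factor when $p<5$. Thus five moments are necessary and sufficient for the rate $1/\sqrt T$. Under bounded variance alone, that rate still holds in probability. It also holds in expectation if the weights have a floor of order $1/\sqrt T$, and no floor of smaller order suffices. All upper bounds follow from one theorem that requires a spectral gap only near consensus and contains the original bound as a special case.

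## 1 Introduction

Personalized federated learning often divides a model into a block shared by all clients and a block fitted locally (Pillutla et al., 2022). In decentralized federated learning, clients keep the shared block aligned by averaging with their neighbors (Lian et al., 2017; Shi et al., 2023). Convergence rates then depend on the spectral gap of the averaging matrices.

GeoSF (Anonymous, 2026) calls the two blocks *slow* and *fast* and gives them different stepsizes. It weights each edge by a Gaussian kernel of the distance between the two slow blocks. Its Theorem 1 bounds the expected stationarity error after $T$ rounds by
$$O\Big(\frac{\Delta+\Gamma_1}{\sqrt T}+\frac{\Gamma_2}{T}+\frac{\Gamma_3}{(1-\lambda)^2T}\Big).\tag{1}$$
Here $\Delta$ is the initial gap, the $\Gamma_i$ collect noise and heterogeneity constants, and $1-\lambda$ is the smallest spectral gap encountered during training.

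This hypothesis concerns the trajectory being analyzed. Disagreement weakens the weights, and weaker weights permit more disagreement. Even with Gaussian gradient noise, no deterministic $\lambda<1$ exists, because the clients can be arbitrarily far apart after one round. We ask two questions. **1)** When does the rate $1/\sqrt T$ hold for the weights that GeoSF actually uses? **2)** When it fails, what is the true rate, and how much connectivity must be enforced to restore it?

Our contributions are as follows.

- **A theorem under a local gap.** Theorem 1 requires a spectral gap only near consensus, which the Gaussian weights have automatically. It recovers and sharpens (1) when a uniform gap exists.
- **The exact exponent for the unmodified weights.** With five noise moments, the rate is $1/\sqrt T$, with a leading term independent of the graph and the temperature. For $2\le p<5$, the optimal exponent is $(p-1)/(p+3)$. The lower bounds hold on every connected graph.
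- **Guarantees under bounded variance.** The unmodified weights attain $1/\sqrt T$ in probability. For the same rate in expectation, a floor of order $T^{-1/2}$ is necessary and sufficient. Bound (1) would require a floor of order $T^{-1/4}$.

## 2 Related Work

**Personalized federated learning.** Pillutla et al. (2022) and Chen et al. (2023) analyze shared and personal blocks with a server. Shi et al. (2023) treat the decentralized case. FedAMP (Huang et al., 2021) uses the same kernel as GeoSF, but targets an objective with a pairwise penalty rather than an exactly shared block.

**Decentralized federated learning.** Koloskova et al. (2020) cover local steps and changing topologies under a uniform expected contraction. Takezawa et al. (2026) refine the dependence on the spectrum of the mixing matrix. Recent methods with model-dependent weights enforce connectivity through a constant lower bound on the weights (Li et al., 2025) or by blending in a fixed matrix (Du & Wai, 2026).

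The closest work without such a safeguard is Lobel et al. (2011). They let link probabilities decay polynomially with distance and prove asymptotic convergence for convex objectives with exact, bounded subgradients. They also show that two agents with a constant stepsize can drift apart forever. We are not aware of earlier matching rates for stochastic nonconvex problems with weights that vanish at large distances.

**Techniques.** Our main lower bound combines the drift mechanism of Lobel et al. with escape by a single large jump, familiar from heavy-tailed SGD (Nguyen et al., 2019; Wang et al., 2022). Lemma 3 uses the queueing recursion of Lindley (1952) and the virtual iterates of error feedback (Stich & Karimireddy, 2020). Lemma 4 adapts the sorted-sum arguments of Hendrickx & Tsitsiklis (2013) and is related to the total energy of Chazelle (2011).

## 3 Methodology

There are $M\ge2$ clients. Client $m$ holds a slow block $u_m$, a fast block $v_m$ and a loss $F_m$. We stack the blocks as the rows of $U$ and $V$. The objective is
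$$F(u,V)=\frac1M\sum_mF_m(u,v_m),\qquad F^\star=\inf_{u,V}F(u,V)>-\infty .$$
All slow blocks start at $u^0$, and $\Delta=F(u^0,V^0)-F^\star$. Anonymous (2026) minimizes over separate slow blocks, which can only increase $\Delta$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|^2=\frac1M\sum_m|x_m|^2$. Let $P=\frac1M\mathbf1\mathbf1^\top$, let $\bar u$ be the mean slow block, and let $Z=(I-P)U$.

### 3.1 Two-Timescale Local Updates

Round $t=0,\dots,T-1$ begins with $U^{t,0}=W^tU^t$ and $V^{t,0}=V^t$. The matrix $W^t$ is doubly stochastic and may depend on the past. Each client then takes $K$ stochastic gradient steps:
$$u_m^{t,k+1}=u_m^{t,k}-\eta_sg^{s,t}_{m,k},\qquad v_m^{t,k+1}=v_m^{t,k}-\eta_fg^{f,t}_{m,k}.\tag{2}$$
The round ends with $(U^{t+1},V^{t+1})=(U^{t,K},V^{t,K})$. This is the iteration covered by the GeoSF theorem: the split is fixed, and shrinkage and fast-block synchronization are omitted.

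### 3.2 Geometry-Aware Weighted Consensus

Let $\mathcal G$ be a connected undirected graph, $\tau>0$ a temperature, and $\epsilon\in[0,1/e]$ a floor. Set $A^t_{mn}=0$ off the edges of $\mathcal G$, and otherwise
$$A^t_{mn}=\max\{\epsilon,\ e^{-|u^t_m-u^t_n|^2/\tau}\},\qquad W^t=I-\frac{D^t-A^t}{1+\max_mD^t_{mm}},\tag{3}$$
where $D^t$ is the degree matrix of $A^t$. **GeoSF is the case $\epsilon=0$.**

Let $A_0$, $D_0$ and $d_{\max}$ be the adjacency matrix, degree matrix and maximum degree of $\mathcal G$. With $\lambda_2$ denoting the second smallest eigenvalue, define
$$\gamma_{\mathcal G}=\frac{\min\{\lambda_2(D_0-A_0),\ 2+\lambda_{\min}(D_0+A_0)\}}{1+d_{\max}}>0 .$$
On a regular graph, this is the spectral gap of uniform averaging over closed neighborhoods.

**Definition 1.** A mixing rule has *local gap* $\gamma\in(0,1]$ at radius $\rho\in(0,\infty]$ if $\|W^t-P\|_2\le1-\gamma$ whenever $\|Z^t\|\le\rho$. A *global gap* is a local gap at radius $\infty$.

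By Lemma 1, rule (3) has local gap $\gamma_{\mathcal G}e^{-2M\rho^2/\tau}$ at every finite radius $\rho$.

## 4 Theoretical Analysis

**Assumption 1 (Block Smoothness).** Each $F_m$ is continuously differentiable. The gradient $\nabla_sF_m$ is $L_s$-Lipschitz in $u$ and $L_{sf}$-Lipschitz in $v$. The gradient $\nabla_fF_m$ is $L_f$-Lipschitz in $v$ and $L_{fs}$-Lipschitz in $u$. Put $\chi=\max\{L_{sf},L_{fs}\}/\sqrt{L_sL_f}$.

**Assumption 2 (Bounded Moments).** Given the past, the gradient errors $(\xi^s_m,\xi^f_m)$ have mean zero and are independent across clients. They satisfy $\mathbb E|\xi_m^s|^2\le\sigma_s^2$, $\mathbb E|\xi_m^f|^2\le\sigma_f^2$, and $\mathbb E|\xi_m^s|^p\le\sigma_p^p$ for some $p\ge2$.

**Assumption 3 (Slow Gradient Diversity).** For all $(u,V)$,
$$\frac1M\sum_m|\nabla_sF_m(u,v_m)-\nabla_sF(u,V)|^2\le\sigma_g^2 .$$

For $p=2$ and $\sigma_2=\sigma_s$, these are the assumptions of the GeoSF theorem, with diversity stated in its usual uniform form (Chen et al., 2023). We keep the same stationarity measures:
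$$\Delta^{s,t}=|\nabla_sF(\bar u^t,V^t)|^2,\qquad \Delta^{f,t}=\frac1M\sum_m|\nabla_fF_m(\bar u^t,v_m^t)|^2 .$$
Let $S_t=\eta_s\Delta^{s,t}+\eta_f\Delta^{f,t}$ and $\bar S=\frac1T\sum_{t<T}S_t$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, the mixing rule has local gap $\gamma$ at radius $\rho$, and*
$$K(1+\chi^2)\max\{\eta_sL_s,\eta_fL_f\}\le\frac14,\qquad \eta_sK\Big(L_s+\frac{\sigma_g+\sigma_p}{\rho}\Big)\le\frac{\gamma}{16}.\tag{4}$$
*Define $\kappa=\eta_sL_s^2+\chi^2\eta_fL_sL_f$, $q=KT(16\eta_s\sigma_p/\rho)^p$, and*
$$\mathcal B(x)=\frac{4\Delta}{KT}+4(1+\chi)\Big(\frac{L_s\eta_s^2\sigma_s^2}{M}+L_f\eta_f^2\sigma_f^2\Big)+2\kappa x,\qquad
\mathcal C(g)=\frac{32\eta_s^2K^2\sigma_g^2}{\gamma^2}+\frac{8\eta_s^2K\sigma_s^2}{g}.$$

**(a)** *There is an event $\Omega_0$ of probability at least $1-q$ such that $\mathbb E[\mathbf 1_{\Omega_0}\bar S]\le\mathcal B(\mathcal C(\gamma))$.*

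**(b)** *If the rule also has global gap $\underline\gamma\le\gamma$, and (4) holds with $\underline\gamma$ in place of $\gamma$, then $\mathbb E\bar S\le\mathcal B(\mathcal C(\underline\gamma))$.*

**(c)** *For rule (3) with $\epsilon=0$ and $\rho<\infty$,*
$$\mathbb E\bar S\le\mathcal B\Big(\mathcal C(\gamma)+Cq\,(\eta_sKT+1/L_s)^2\,\mathcal M(\rho)\Big),$$
*where $C$ is an absolute constant and*
$$\mathcal M(x)=L_s\Delta+M\sigma_g^2+\sigma_p^2+L_s^2M^4\big(\tau\log(MT)+Mx^2\big).$$

To obtain rates, fix $a_s,a_f>0$ and take $\eta_s=a_s/(L_sKT^\vartheta)$ and $\eta_f=a_f/(L_fKT^\vartheta)$. The GeoSF theorem uses $\vartheta=1/2$. Define
$$\mathcal R=\frac1T\sum_{t<T}\Big(\frac{a_s}{L_s}\Delta^{s,t}+\frac{a_f}{L_f}\Delta^{f,t}\Big),\qquad
\Gamma=(1+\chi)\Big(\frac{a_s^2\sigma_s^2}{L_sKM}+\frac{a_f^2\sigma_f^2}{L_fK}\Big).$$
The quantity bounded in (1) is $\mathbb E\mathcal R$. Its constant $\Gamma_1$ equals $\Gamma$ with $1+\chi^2$ in place of $1+\chi$.

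**Remark 1.** Take $p=2$, $\vartheta=1/2$, $\rho=\infty$ and $\gamma=\underline\gamma=1-\lambda$. Part (b) gives
$$\mathbb E\mathcal R\le\frac{4(\Delta+\Gamma)}{\sqrt T}+\frac{a_s^3+\chi^2a_fa_s^2}{L_sT}\Big(\frac{64\sigma_g^2}{(1-\lambda)^2}+\frac{16\sigma_s^2}{K(1-\lambda)}\Big).$$
This implies (1). The $\Gamma_2$ term disappears, and the network noise term improves by a factor of order $K/(1-\lambda)$. For a single block, these orders are those of Koloskova et al. (2020). The new content of Theorem 1 is the case $\rho<\infty$.

**Corollary 1.** *Under Assumptions 1–3, use rule (3) on any connected graph at any temperature. Let $T\to\infty$ with the problem parameters fixed.*

1. *If $\epsilon=0$, $p\ge5$ and $\vartheta=1/2$, then $\mathbb E\mathcal R\le(4\Delta+4\Gamma+o(1))/\sqrt T$.*
2. *If $\epsilon=0$, $2\le p<5$ and $\vartheta=4/(p+3)$, then $\mathbb E\mathcal R=O(T^{-(p-1)/(p+3)})$.*
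3. *If $\epsilon=0$, $p=2$ and $\vartheta=1/2$, then for each $\delta\in(0,1)$,*
$$\mathcal R\le\frac{4\Delta+4\Gamma+o(1)}{\delta\sqrt T}\quad\text{with probability at least }1-\delta-O(1/\log T).$$
4. *Let $c_0=16a_s\gamma_{\mathcal G}^{-1}\big(1+(\sigma_g+\sigma_s)\sqrt{2M/\tau}/L_s\big)$. If $\epsilon\ge c_0/\sqrt T$, $p=2$ and $\vartheta=1/2$, then*
$$\mathbb E\mathcal R\le\frac{4(\Delta+\Gamma)}{\sqrt T}+O\Big(\frac1{\epsilon T}\Big).$$

For the converse, fix a connected graph, $p\ge2$, $K\ge1$, and positive $\tau,L_s,\Delta,\sigma_g,\sigma$. Consider all problems satisfying Assumptions 1–3 with $\sigma_s=\sigma_p=\sigma$ and initial gap at most $\Delta$. Let $\mathcal E_T(\eta_s)$ be the supremum of $\frac1T\sum_{t<T}\mathbb E\Delta^{s,t}$ over these problems under rule (3).

**Theorem 2.** *The following hold for all large $T$, with constants $c>0$ independent of $T$ and $\epsilon$.*

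**(a)** *If $\epsilon=0$, then*
$$\inf_{\eta_s>0}\mathcal E_T(\eta_s)\ge c\max\Big\{T^{-1/2},\ T^{-\frac{p-1}{p+3}}(\log T)^{-\frac{p}{2p+6}}\Big\}.$$

**(b)** *If $\epsilon=0$ and $\eta_s=a_s/(L_sK\sqrt T)$, then some problem has $\frac1T\sum_{t<T}\Delta^{s,t}\ge cT$ with probability at least $cT^{1-p/2}(\log T)^{-p/2}$.*

**(c)** *If $p=2$, then for every floor $\epsilon$,*
$$\inf_{\eta_s>0}\mathcal E_T(\eta_s)\ge c\,\big(T^2\max\{\epsilon,1/T\}\big)^{-1/3}.$$

**Remark 2.** Part (a) shows that the exponents in Corollary 1(1)–(2) are optimal. Part (b) shows that the $1/\log T$ failure probability in Corollary 1(3) has the right order. It also shows that, with bounded variance and the original stepsizes, the worst-case expected error grows at least as $T/\log T$. Part (c) rules out the rate $1/\sqrt T$ for every floor $\epsilon=o(T^{-1/2})$. The hard problems do not use the fast block, so these thresholds also hold for ordinary decentralized SGD with weights (3).

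## 5 Conclusion

The uniform spectral gap in the GeoSF theorem can be replaced by conditions that do not involve the trajectory. Either five noise moments or a floor of order $1/\sqrt T$ gives the rate $1/\sqrt T$ in expectation, and both thresholds are sharp. With neither, the rate still holds in probability, while rare disconnections determine the worst-case expectation.

---

The appendix has three parts:

- Appendix A proves Theorem 1 and Corollary 1.
- Appendix B proves Theorem 2.
- Appendix C discusses limitations.

## A Convergence Analysis

### A.1 Problem Formulation

Write $\eta=\eta_s$, $L=L_s$ and $N=KT$. At a local step, let $G$ and $\Xi$ stack the exact slow gradients and their errors, so that $U^+=U-\eta(G+\Xi)$. Comparing $G$ with the gradients at $\bar u$ gives
$$\|(I-P)G\|\le\sigma_g+L\|Z\|.\tag{5}$$
Given the past, $\mathbb E\|\Xi\|^2\le\sigma_s^2$, and Jensen's inequality gives $\mathbb E\|\Xi\|^p\le\sigma_p^p$. Mixing preserves $\bar u$, is nonexpansive, and maps $Z^t$ to $(W^t-P)Z^t$. By induction, all iterates have finite second moments.

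Let $\mathbb E_t$ denote expectation given the history at the start of round $t$. Define the exit time
$$T_\rho=\min\big(\{t:\|Z^t\|>\rho\}\cup\{T\}\big).$$
We bound the disagreement before exit (Lemma 2), the probability of exit (Lemma 3), and the disagreement after exit (Lemmas 4 and 5).

### A.2 Preliminary Lemmas

**Lemma 1.** *The matrices (3) are symmetric and stochastic, with $W^t_{mm}\ge1/M$ and $W^t_{mn}\le A^t_{mn}$ for $m\ne n$. The rule has local gap $\gamma_{\mathcal G}e^{-2M\rho^2/\tau}$ at each finite radius $\rho$. If $\epsilon>0$, it has global gap $\epsilon\gamma_{\mathcal G}$.*

*Proof.* Put $\alpha=(1+\max_mD_{mm})^{-1}\in[(1+d_{\max})^{-1},1]$. Then $W_{mn}=\alpha A_{mn}$ and $W_{mm}=1-\alpha D_{mm}\ge\alpha\ge1/M$.

The quadratic forms of $D\pm A$ are $\sum_{m<n}A_{mn}(x_m\pm x_n)^2$. Hence, if every edge weight lies in $[a,1]$,
$$I-W\succeq\frac{a(D_0-A_0)}{1+d_{\max}},\qquad I+W\succeq\alpha(2I+D+A)\succeq\frac{a(2I+D_0+A_0)}{1+d_{\max}} .$$
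Thus $\|W-P\|_2\le1-a\gamma_{\mathcal G}$. We may always take $a=\epsilon$. If $\|Z\|\le\rho$, then $|u_m-u_n|^2\le2M\rho^2$, so we may take $a=e^{-2M\rho^2/\tau}$. □

**Lemma 2.** *Under the hypotheses of Theorem 1, $\mathbb E[\mathbf 1_{t<T_\rho}\|Z^{t,k}\|^2]\le\mathcal C(\gamma)$. Under those of part (b), $\mathbb E\|Z^{t,k}\|^2\le\mathcal C(\underline\gamma)$.*

*Proof.* We prove the second claim first. The idea is to measure the distance to a ball whose radius grows during each round and absorbs the heterogeneity drift. Set
$$b=\frac{4\eta K\sigma_g}{\gamma},\qquad \delta=\eta(Lb+\sigma_g),\qquad b_k=b-(K-k)\delta .$$
The stepsize condition gives $b\le\rho$, $K\delta\le\gamma b$ and $K\delta\le\underline\gamma\rho/16$. In particular, $0\le b_k\le b$. Define
$$y_{t,k}=(\|Z^{t,k}\|-b_k)_+,\qquad y_t=(\|Z^t\|-b)_+,$$
so that $y_0=0$ and $y_{t+1}=y_{t,K}$.

*Mixing.* If $\|Z^t\|\le\rho$, then
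$$\|Z^{t,0}\|-b_0\le(1-\gamma)(y_t+b)-b+K\delta\le(1-\gamma)y_t .$$
If $\|Z^t\|>\rho$, then
$$\|Z^{t,0}\|-b_0\le y_t-\underline\gamma\|Z^t\|+K\delta\le(1-\underline\gamma/2)y_t .$$
In both cases $y_{t,0}\le(1-\underline\gamma/2)y_t$.

*Local steps.* Put $Y=Z^{t,k}-\eta(I-P)G$. By (5), $\|Y\|\le(1+\eta L)y_{t,k}+b_{k+1}$. Let $Y'$ be the projection of $Y$ onto the centered ball of radius $b_{k+1}$. Then
$$y_{t,k+1}\le\|Y-Y'-\eta(I-P)\Xi\|.$$
Since $\Xi$ is centered, the conditional mean of $y_{t,k+1}^2$ is at most $(1+\eta L)^2y_{t,k}^2+\eta^2\sigma_s^2$.

We have $(1+\eta L)^{2K}\le e^{\underline\gamma/8}$ and $e^{\underline\gamma/8}(1-\underline\gamma/2)\le1$. Therefore, for every $k\le K$,
$$\mathbb E_ty_{t,k}^2\le(1-\underline\gamma/2)y_t^2+2K\eta^2\sigma_s^2.\tag{6}$$
Induction gives $\mathbb Ey_{t,k}^2\le4K\eta^2\sigma_s^2/\underline\gamma$. The second claim follows from $\|Z^{t,k}\|^2\le2b^2+2y_{t,k}^2$.

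For the first claim, note that the event $\{t<T_\rho\}$ is known at the start of round $t$ and decreases with $t$. On this event only the first mixing case occurs, so (6) holds with $\underline\gamma=\gamma$. Multiply (6) by its indicator and repeat the induction. □

We next move large noise values into a buffer $Q$, initially zero. At a mixing step, replace $Q$ by $W^tQ$. At a local step, let $\tilde\Xi$ be the projection of $Q+\Xi$ onto the centered ball of radius $2\sigma_p$, and set $Q^+=Q+\Xi-\tilde\Xi$.

The virtual iterate $\tilde U=U+\eta Q$ is then multiplied by $W^t$ at mixing steps. At local steps it satisfies
$$\tilde U^+=\tilde U-\eta(G+\tilde\Xi),\qquad\|\tilde\Xi\|\le2\sigma_p .\tag{7}$$
Let $\tilde Z=(I-P)\tilde U$, and let $J$ be the maximum of $\eta\|Q\|$ over the run. The buffer is used only in the analysis.

**Lemma 3.** *We have $\mathbb EJ^p\le N(8\eta\sigma_p)^p$. Under the hypotheses of Theorem 1, the event $\Omega_0=\{J\le\rho/2\}$ has probability at least $1-q$, and $T_\rho=T$ on it.*

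*Proof.* Number the local steps $j=0,\dots,N-1$. Write $x_j=\|\Xi_j\|$ and $\sigma=\sigma_p$, and define
$$w_0=0,\qquad w_{j+1}=(w_j+x_j-2\sigma)_+ .$$
Since mixing is nonexpansive, $\|Q\|\le w_j$ after $j$ local steps.

If $w_j\ge2\sigma$, the conditional Minkowski inequality bounds the conditional mean of $w_{j+1}^p$ by $(w_j-\sigma)^p\le w_j^p-\sigma w_j^{p-1}$. If $w_j<2\sigma$, then $w_{j+1}\le x_j$, so that mean is at most $\sigma^p$. In both cases,
$$\mathbb E[w_{j+1}^p\mid\text{past}]\le w_j^p-\sigma w_j^{p-1}+2^p\sigma^p .$$
Summing gives $\sigma\sum_{j<N}\mathbb Ew_j^{p-1}\le2^pN\sigma^p$. Moreover,
$$\max_jw_j^p\le\sum_{j<N}\big[(w_j+x_j)^p-w_j^p\big]\le p2^{p-2}\sum_{j<N}(w_j^{p-1}x_j+x_j^p).$$
The right side has expectation at most $p2^{p-2}(2^p+1)N\sigma^p\le N(8\sigma)^p$. This proves the moment bound. Markov's inequality gives $\Pr(\Omega_0^c)\le q$.

On $\Omega_0$, we show by induction that $\|\tilde Z\|\le\rho/2$ throughout, which implies $\|Z\|\le\rho$. If this holds at the start of a round, the local gap applies, and mixing leaves $\|\tilde Z\|\le(1-\gamma)\rho/2$. While $\|Z\|\le\rho$, (5) and (7) show that each local step adds at most
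$$\eta(\sigma_g+L\rho+2\sigma_p)\le\frac{\gamma\rho}{8K}.$$
Thus the bound persists through the round. □

After exit, no spectral gap is available, and iterating (5) gives only an exponential bound. The next two lemmas give a polynomial one.

**Lemma 4.** *Let $W$ be symmetric and stochastic, with diagonal entries at least $\omega>0$. Put $\Phi(X)=\sum_{m<n}|x_m-x_n|$. Then, in every dimension,*
$$\Phi(WX)\le\Phi(X)-2\omega\sum_{m<n}W_{mn}|x_m-x_n| .$$

*Proof.* For $y\in\mathbb R^M$, let $s_j(y)$ be the sum of its $j$ largest entries. Sorting the entries shows that
$$\Phi(y)=2\sum_{j=1}^{M-1}s_j(y)-(M-1)\sum_my_m .$$

First let $x=\mathbf 1_B$, where $|B|=k\in[1,M-1]$. Put $y=Wx$ and
$$c=\sum_{m\notin B}y_m=\sum_{m<n}W_{mn}|x_m-x_n|.$$
The entries of $y$ lie in $[0,1]$ and sum to $k$, so $s_j(y)\le s_j(x)$ for all $j$. Let $B'$ index the $k$ largest entries of $y$, and put $i=|B\setminus B'|=|B'\setminus B|$. Then
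$$k-s_k(y)=\sum_{m\in B\setminus B'}y_m+\sum_{m\notin B\cup B'}y_m\ge\omega i+(c-i)_+\ge\omega c .$$
This proves the claim for indicator vectors.

For general $x\in\mathbb R^M$, write $x=(\min x)\mathbf1+\int_{\min x}^{\max x}\mathbf 1_{\{x>s\}}\,ds$. Each $|x_m-x_n|$ equals the integral of the corresponding differences of indicators. Since $\Phi$ is a seminorm vanishing on constants, integrating the indicator case proves the scalar case.

For vector rows, apply the scalar case to $(\langle x_m,g\rangle)_m$ and average over a standard Gaussian vector $g$. □

**Lemma 5.** *Suppose Assumptions 1–3 hold and $\eta L\le1$. For rule (3) with $\epsilon=0$, every sample path satisfies*
$$\max_{t,k}\|Z^{t,k}\|^2\le C(\eta N+1/L)^2\mathcal M(J).$$

*Proof.* **Removing the fast block.** Let $f(u)=F(u,V^0)$. This function is $L$-smooth and bounded below by $F^\star$. For $m\ne n$ and arbitrary $v,v'$, Assumption 3 gives
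$$|\nabla_sF_m(u,v)-\nabla_sF_n(u,v')|\le\sqrt{2M}\sigma_g .$$
For $m=n$, twice this bound holds by comparison with another client. Hence $|\nabla_sF_m(u,v)-\nabla f(u)|\le3\sqrt M\sigma_g$.

Apply $\nabla f$ row by row. By (7), the displacement of $\tilde U$ at local step $j$ is
$$B_j=-\eta(\nabla f(\tilde U)+E_j),\qquad\|E_j\|\le E:=3\sqrt M\sigma_g+2\sigma_p+LJ .$$
Put $\Lambda=\sum_j\|B_j\|$. Since mixing is nonexpansive, $\|Z\|\le\Lambda+J$ throughout the run. We bound $\Lambda$ using the energy
$$\mathcal H=\frac1M\sum_mf(\tilde u_m)-F^\star\ge0,$$
whose initial value is $\Delta$.

**Local steps.** By smoothness and $\eta L\le1$, step $j$ changes $\mathcal H$ by at most $-\|B_j\|^2/(2\eta)+E\|B_j\|$. By Cauchy–Schwarz, the total change over local steps is at most
$$-\frac{\Lambda^2}{2\eta N}+E\Lambda .\tag{8}$$

**Mixing steps.** Let $r^t_{mn}=|\tilde u^t_m-\tilde u^t_n|$ and $z_m=\sum_nW^t_{mn}\tilde u^t_n$. Smoothness gives
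$$f(z_m)\le\sum_nW^t_{mn}f(\tilde u_n^t)+\frac L2\sum_nW^t_{mn}|\tilde u_n^t-z_m|^2 .$$
Replacing the weighted mean $z_m$ by $\tilde u^t_m$ can only increase the last sum. Thus mixing raises $\mathcal H$ by at most $\frac LM\sum_{m<n}W^t_{mn}(r^t_{mn})^2$. Split the pairs at the distance
$$R=\sqrt{8\tau\log(MT)}+\sqrt{8M}\,J .$$

Suppose $r=r^t_{mn}>R$. The actual distance is at least $r-\sqrt{2M}J\ge r/2$. Therefore
$$W^t_{mn}r^2\le r^2e^{-r^2/(4\tau)}\le8\tau e^{-r^2/(8\tau)}\le\frac{8\tau}{MT}.$$
Over the whole run, these pairs contribute at most $4L\tau$.

For the remaining pairs, use Lemma 4 with $\omega=1/M$. The quantity $\Phi(\tilde U)$ starts at zero, stays nonnegative, and increases by at most $M^2\|B_j\|$ at local step $j$. Hence
$$\sum_t\sum_{m<n}W^t_{mn}r^t_{mn}\le M^3\Lambda/2 .$$
The pairs with $r^t_{mn}\le R$ therefore contribute at most $LM^2R\Lambda/2$.

**Conclusion.** Combining these bounds with (8) and $\mathcal H\ge0$ gives
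$$\frac{\Lambda^2}{2\eta N}\le\Delta+4L\tau+\Big(E+\frac{LM^2R}2\Big)\Lambda .$$
By Young's inequality,
$$\Lambda^2\le4\eta N(\Delta+4L\tau)+4(\eta N)^2(E+LM^2R/2)^2 .$$
Substitute $E$ and $R$, and use $\|Z\|\le\Lambda+J$. □

### A.3 One-Round Joint Descent

**Lemma 6.** *Let $F_t=F(\bar u^t,V^t)$ and $\nu=L_s\eta_s^2\sigma_s^2/M+L_f\eta_f^2\sigma_f^2$. Under Assumptions 1–2 and the first condition in (4),*
$$KS_t\le4(F_t-\mathbb E_tF_{t+1})+4K(1+\chi)\nu+2\kappa\sum_{k<K}\mathbb E_t\|Z^{t,k}\|^2 .$$

*Proof.* Equip pairs $x=(u,V)$ with the Hilbert norm $(|u|^2+\|V\|^2)^{1/2}$. The gradient of $F$ is then $(\nabla_sF,(\nabla_fF_m)_m)$. Let $H$ multiply the two blocks by $\eta_s$ and $\eta_f$, and define
$$|x|_H^2=\eta_s|u|^2+\eta_f\|V\|^2,\qquad|x|_*^2=L_s|u|^2+L_f\|V\|^2 .$$
Put $h=\max\{\eta_sL_s,\eta_fL_f\}$ and $\beta=(1+\chi^2)h\le1/(4K)$. Then $|Hx|_*^2\le h|x|_H^2$. Assumption 1 gives
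$$F(x+z)\le F(x)+\langle\nabla F(x),z\rangle+\tfrac{1+\chi}2|z|_*^2,\qquad|\nabla F(x+z)-\nabla F(x)|_H^2\le2\beta|z|_*^2 .\tag{9}$$

The points $x^k=(\bar u^{t,k},V^{t,k})$ satisfy $x^{k+1}=x^k-H(d^k+\xi^k)$. Here $d^k$ consists of the mean exact slow gradient and the exact fast gradients at the clients' iterates. The noise $\xi^k$ is conditionally centered, and
$$|d^k-\nabla F(x^k)|_H^2\le\kappa\|Z^{t,k}\|^2,\qquad\mathbb E[|H\xi^k|_*^2\mid\text{past}]\le\nu .$$
Apply the first inequality of (9), expand $\langle\nabla F,Hd^k\rangle$ by polarization, and use $(1+\chi)h\le2\beta\le1/2$. Summing over $k$ yields
$$\sum_{k<K}\mathbb E_t\Big[\tfrac12|\nabla F(x^k)|_H^2+\tfrac14|d^k|_H^2\Big]\le F_t-\mathbb E_tF_{t+1}+\tfrac{1+\chi}2K\nu+\tfrac\kappa2\sum_{k<K}\mathbb E_t\|Z^{t,k}\|^2 .\tag{10}$$

The second inequality of (9) gives $S_t\le2|\nabla F(x^k)|_H^2+4\beta|x^k-x^0|_*^2$. By Cauchy–Schwarz and orthogonality of the noise increments,
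$$\mathbb E_t|x^k-x^0|_*^2\le2Kh\sum_{j<K}\mathbb E_t|d^j|_H^2+2K\nu .$$
Sum over $k$ and use $8\beta hK^2\le1/2$ and $8\beta K^2\le2K$. This bounds $KS_t$ by four times the left side of (10), plus $2K\nu$. The claim follows. □

### A.4 Main Convergence Theorem

*Proof of Theorem 1.* Let $T'$ be either $T_\rho$ or $T$. Multiply Lemma 6 by $\mathbf 1_{t<T'}$, take expectations, and sum. Since $F_{T'}\ge F^\star$,
$$\mathbb E\Big[\frac1T\sum_{t<T'}S_t\Big]\le\mathcal B\Big(\max_{t,k}\mathbb E\big[\mathbf 1_{t<T'}\|Z^{t,k}\|^2\big]\Big).\tag{11}$$
For (a), take $T'=T_\rho$ and apply Lemmas 2 and 3. For (b), take $T'=T$ and apply Lemma 2.

For (c), note that $\{t\ge T_\rho\}\subseteq\Omega_0^c$ for every $t<T$. Lemmas 2 and 5 give
$$\mathbb E\|Z^{t,k}\|^2\le\mathcal C(\gamma)+C(\eta N+1/L)^2\,\mathbb E[\mathbf 1_{J>\rho/2}\mathcal M(J)] .$$
By Lemma 3, $\Pr(J>\rho/2)\le q$ and
$$\mathbb E[J^2\mathbf 1_{J>\rho/2}]\le(\rho/2)^{2-p}\,\mathbb EJ^p\le q\rho^2 .$$
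Hence $\mathbb E[\mathbf 1_{J>\rho/2}\mathcal M(J)]\le q\mathcal M(\rho)$. Apply (11) with $T'=T$. □

*Proof of Corollary 1.* We have $\mathcal R=KT^\vartheta\bar S$ and
$$KT^\vartheta\mathcal B(x)=4\Delta T^{\vartheta-1}+4\Gamma T^{-\vartheta}+2L_s(a_s+\chi^2a_f)x .$$

For parts 1–3, choose $\rho^2=\tau\log T/(16M)$. Lemma 1 gives $\gamma=\gamma_{\mathcal G}T^{-1/8}$. Since $1/2\le\vartheta\le4/5$, condition (4) holds for large $T$. Also,
$$\mathcal C(\gamma)=O(T^{-3/4}),\qquad q=O\big(T^{1-p\vartheta}(\log T)^{-p/2}\big),$$
$$q(\eta N+1/L)^2\mathcal M(\rho)=O\big(T^{3-(p+2)\vartheta}(\log T)^{1-p/2}\big).$$
If $p\ge5$ and $\vartheta=1/2$, the last expression is $o(T^{-1/2})$. If $\vartheta=4/(p+3)$, then
$$3-(p+2)\vartheta=\vartheta-1=-\frac{p-1}{p+3}.$$
Parts 1 and 2 follow from Theorem 1(c). Part 3 follows from Theorem 1(a) and Markov's inequality.

For part 4, take $\rho^2=\tau/(2M)$, $\gamma=\gamma_{\mathcal G}/e$ and $\underline\gamma=\epsilon\gamma_{\mathcal G}$. The second stepsize condition for Theorem 1(b) is exactly $\epsilon\ge c_0/\sqrt T$. Finally, $\mathcal C(\underline\gamma)=O(1/(\epsilon T))$. □

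## B Lower Bounds

All losses in this appendix are independent of the fast block. Assume $T\ge8$, so that at least $T/3$ rounds satisfy $t\ge T/2$. The notation $\gtrsim$ hides positive constants depending only on the parameters fixed in Theorem 2.

### B.1 Two Standard Instances

First, give every client the same one-dimensional Huber loss, with curvature $L$, outer slope $g$, minimum at zero, and no noise. Choose $g^2=\Delta/(\eta N+1/(2L))$ and start at $g/L+\eta Ng$. The initial gap is $\Delta$, and the gradient equals $g$ throughout. Therefore
$$\mathcal E_T(\eta)\gtrsim\min\{1,(\eta T)^{-1}\}.\tag{12}$$

Second, give every client the loss $Lu^2/2$ and independent uniform noise in $\{\pm\sigma\}$, and start at zero. The mean evolves independently of the mixing, and
$$\mathbb E\Delta^{s,t}=\frac{L^2\eta^2\sigma^2}M\sum_{i<Kt}(1-\eta L)^{2i}.$$
For $t\ge1$, the sum is at least a constant times $\min\{Kt,1/(\eta L)\}$. Therefore
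$$\mathcal E_T(\eta)\gtrsim\min\{\eta^2T,\eta\}.\tag{13}$$

### B.2 A Client That Disconnects and Drifts

For $z\in\mathbb R^2$ and $r>0$, define the bump
$$f_{z,r}(u)=\frac L{16r^2}\big(r^2-|u-z-(r/2,0)|^2\big)_+^2 .$$
It is nonnegative and $L/2$-smooth, and it vanishes when $|u-z|\ge3r/2$. At distance $sr\le r$ from its center, its gradient has norm $Lr\,s(1-s^2)/4$. Consequently,
$$|\nabla f_{z,r}(u)|\ge Lr/20\qquad\text{whenever }|u-z|\le r/4.\tag{14}$$

**Lemma 7.** *Let $\epsilon=0$, $\eta\le1/L$ and $0<\zeta\le\sigma_g/2$. Put*
$$R=\max\Big\{\sqrt{\tau\log(8MT)},\frac{8\zeta}L\Big\},\quad\ell=\frac{\eta\zeta N}8,\quad r=\frac\ell{4M},\quad\pi=\min\Big\{1,\Big(\frac{\eta\sigma}{\sqrt2R}\Big)^p\Big\}.$$
*If $R\le r/4$, then some problem in the class satisfies $\frac1T\sum_{t<T}\Delta^{s,t}\ge L^2r^2/1200$ with probability at least $\frac12(1-e^{-N\pi/8})$.*

*Proof.* **Construction.** Let $\psi_a$ vanish outside $[R/4,a+R/4]$, equal one on $[R/2,a]$, and interpolate linearly on the two remaining intervals. Set
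$$h(x,y)=\zeta\int_0^x\psi_{2\ell}+\zeta\int_0^y\psi_\ell,\qquad z=\frac{(2\ell,\ell)}M,\qquad f=f_{z,r}.$$
Take $F_1=f-h$, $F_2=f+h$, and $F_m=f$ for $m\ge3$. Start at the origin.

Since $4\zeta/R\le L/2$, each loss is $L$-smooth. The diversity is at most $4\zeta^2/M\le\sigma_g^2$.

Consider the broken line
$$\mathcal P=\{(\min\{s,2\ell\},\min\{s,\ell\}):s\ge0\}.$$
Its distance from $z$ is at least $\ell/(\sqrt2M)=2\sqrt2r$. Thus $f$ vanishes within distance $r$ of $\mathcal P$. In particular, the initial gap is zero.

Only client 1 has noise, and only when it is at the origin. There, the noise takes each value $\pm(R/\eta)(1,1)$ with probability $\pi/2$ and is otherwise zero. Assumption 2 holds by the choice of $\pi$.

All clients stay at the origin until the first nonzero noise. Consider the event that this noise occurs within the first $\lfloor T/4\rfloor$ rounds and sends client 1 to $(R,R)$. Its probability is at least $\frac12(1-e^{-N\pi/8})$.

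**Trajectory.** Suppose $i$ local steps and $n$ mixing steps have followed the jump. Put $s=R+i\eta\zeta$ and $\delta=nR/(8T)\le R/8$. We claim that all other clients are within $\delta$ of the origin, and that the position $(x,y)$ of client 1 satisfies
$$\min\{s,a\}-\delta\le w\le\min\{s,a+3R/8\}+\delta\quad\text{for }(w,a)=(x,2\ell),\ (y,\ell).\tag{15}$$
This is true immediately after the jump. While it holds, client 1 is within $R$ of $\mathcal P$ and both its coordinates are at least $7R/8$. Hence $\nabla f$ vanishes at its position and no further noise occurs. The other clients have zero gradients.

A local step replaces $w$ by $w+\eta\zeta\psi_a(w)$. The increment lies in $[0,\eta\zeta]$, where $\eta\zeta\le R/8$. It equals $\eta\zeta$ if $w\le a$ and vanishes if $w\ge a+R/4$. Thus local steps preserve (15).

At a mixing step, client 1 is at distance at least $R$ from every other client. The function $d\mapsto de^{-d^2/\tau}$ decreases on $[R,\infty)$, so
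$$W_{1m}|u_1-u_m|\le Re^{-R^2/\tau}\le\frac R{8MT}.$$
Client 1 therefore moves by at most $R/(8T)$. Each other client $m$ moves to a convex combination of $u_2,\dots,u_M$, plus $W_{m1}(u_1-u_m)$. This proves the claim.

**Error.** For $t\ge T/2$, at least $N/4$ local steps have followed the jump, so $s\ge2\ell$. Then $|\bar u^t-z|\le R\le r/4$. By (14), $\Delta^{s,t}\ge(Lr/20)^2$ in at least $T/3$ rounds. □

### B.3 Proof of Theorem 2

**Part (a).** Applying (12) for $\eta\le T^{-1/2}$ and (13) otherwise gives the bound $cT^{-1/2}$. This settles $p\ge5$.

For $p<5$, put
$$\eta_*=T^{-4/(p+3)}(\log T)^{p/(2p+6)}.$$
We must show that $\mathcal E_T(\eta)\gtrsim(\eta_*T)^{-1}$ for all $\eta$. This follows from (12) when $\eta\le\eta_*$, and from (13) when $\eta>1/L$.

In the remaining range, $\eta T\ge T^{1/5}$. Lemma 7 therefore applies for large $T$ with $\zeta=\sigma_g/2$, and gives
$$\mathcal E_T(\eta)\gtrsim\min\{1,\ T\eta^p(\log T)^{-p/2}\}\,(\eta T)^2 .$$
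The right side increases with $\eta$ and equals $(\eta_*T)^{-1}$ at $\eta_*$.

**Part (b).** Apply Lemma 7 with $\zeta=\sigma_g/2$. Here $r^2\asymp T$ and $N\pi\asymp T^{1-p/2}(\log T)^{-p/2}$.

**Part (c).** Put $\epsilon'=\max\{\epsilon,1/T\}$. Choose $R$ so large that
$$e^{-R^2/(4\tau)}\le1/T,\qquad\pi:=(\eta\sigma/R)^2\le1/(2N).$$
Give every client the loss $f_{z,r}$ with $z=(R/M,0)$ and $r=R/(4M)$, and start at the origin. When client 1 is at the origin, its noise takes each value $\pm(R/\eta,0)$ with probability $\pi/2$. There is no other noise.

Suppose the first jump sends client 1 to $(R,0)$, and let $n=\lfloor1/(4M\epsilon')\rfloor\le T/8$. Through the next $n$ mixing steps, all clients remain on the first axis, with client 1 in $[3R/4,R]$ and the others in $[0,R/(4M)]$. Indeed, in such a configuration all local gradients vanish and every $W_{1m}$ with $m\ne1$ is at most $\epsilon'$. One mixing step thus moves client 1 by at most $M\epsilon'R$ and raises the maximum of the others by at most $\epsilon'R$. During this period the mean equals $z$.

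Fix $t\ge T/2$. The probability that the first jump has this direction and occurs in rounds $t-1-n,\dots,t-1$ is at least
$$K(n+1)\frac\pi2(1-\pi)^N\ge\frac{K\pi}{16M\epsilon'} .$$
By (14), $\mathcal E_T(\eta)\gtrsim\pi R^2/\epsilon'\gtrsim\eta^2/\epsilon'$. Use this bound for $\eta\ge(\epsilon'/T)^{1/3}$, and use (12) otherwise. □

## C Discussion of Limitations and Future Work

Like the theorem they improve, our results concern a fixed slow-fast split and constant stepsizes. They do not cover changing masks, shrinkage, or periodic synchronization of the fast block. Sharpness refers to the dependence on $T$. The powers of $M$ in Theorem 1(c) are not optimized, and a logarithmic gap remains for $p<5$.

The threshold of five moments is for the standard class, in which $\Delta$ bounds the gap of the shared objective $F(u,V)$. One may instead impose the stronger condition
$$\frac1M\sum_m\big(F_m(u^0,v_m^0)-\inf F_m\big)\le\Delta .$$
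All our upper bounds, as well as (12), (13) and Theorem 2(c), remain valid for this smaller class. In Lemma 7, the left side is at most $3\zeta\ell\le\zeta^2\eta N$. Choosing $\zeta=\min\{\sigma_g/2,\sqrt{\Delta/(\eta N)}\}$ therefore replaces $(\eta T)^2$ by $\eta T$ in the proof of Theorem 2(a). The resulting lower bound is $T^{-(p-1)/(p+2)}$ up to logarithms. Bounded variance is thus insufficient for this class too. Its moment threshold lies between four and five, and we leave the exact value open.
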